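# How Many Payoffs Does It Take to Track an Equilibrium of a Time-varying Monotone Game?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider smooth monotone games whose costs change arbitrarily between rounds, while a Nash equilibrium travels a total distance $V$ in $T$ rounds. Play is judged by its equilibrium gap in the current game. With the usual bandit feedback of one payoff per round, we show that tracking is impossible. Every algorithm has expected cumulative gap $\Omega(T)$ on some sequence of two-player zero-sum games that all have the same unique, interior equilibrium.

A second exact payoff changes the answer. In two-player zero-sum games played on simplices, or with equilibria bounded away from the boundary, two payoffs per round give expected cumulative squared gap $\tilde O(1+V)$. This is optimal up to factors polynomial in the dimension and $\log T$. The algorithm is not computationally efficient. For interior equilibria it extends to $n$-player monotone games, using $n+1$ payoffs and a coordinator. On general convex sets of dimension $N$, such a bound takes $\Theta(N)$ payoffs per round. Finally, for interior equilibria, a simple strongly uncoupled algorithm tracks with two payoffs in every smooth monotone game, at a slower polynomial rate.

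## 1 Introduction

We consider players who repeatedly play a game that changes over time and who observe only their own costs. They cannot follow an equilibrium that jumps in every round, so one assumes that its path length $V$ is $o(T)$. For strongly monotone games, this assumption is enough under bandit feedback (Duvocelle et al., 2023).

Dong, Wang and Yu (2024) took up the same problem for merely monotone games. Their tracking result limits the path of the equilibrium $x_t^*$ and places no limit on the variation of the costs. It concerns the quantity
$$\frac1T\sum_{t=1}^T\langle F_t(x_t),\,x_t-x_t^*\rangle, \tag{1}$$
where $F_t$ collects the players' gradients. Without strong monotonicity, (1) does not certify equilibrium play. In a bilinear zero-sum game with an interior equilibrium, it is zero for every action profile. Bounds on the actual equilibrium gap are known under gradient feedback, but they also charge for the variation of the costs (Zhang et al., 2022; Anagnostides et al., 2023). This leaves the following question:

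> *Is a slowly moving equilibrium enough for players who see only payoffs to play near equilibrium in a merely monotone game?*

The answer depends on how many payoffs are observed before the game changes. Our contributions are as follows.

- **One payoff per round.**
  - Tracking is impossible even when $V=0$, payoffs are exact, and one algorithm controls all players (Theorem 5.1).
  - For interior equilibria and $V=o(T)$, the best limiting average squared gap is $\Theta(W^2)$, where $W$ bounds the change in $F_t$ between consecutive rounds (Section 6).
- **Two or more exact payoffs per round.**
  - For interior equilibria or polytopes with few vertices, a centralized algorithm has expected cumulative squared gap $\tilde O(1+V)$. It uses two payoffs in two-player zero-sum games and $n+1$ in $n$-player monotone games. The linear dependence on $V$ is optimal (Theorem 5.2).
  - On arbitrary convex sets of dimension $N$, the same bound holds with $N+1$ payoffs. With at most $cN$ payoffs, the gap can remain constant for exponentially many rounds (Theorem 5.3).
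  - For interior equilibria, strongly uncoupled players track with two payoffs in any smooth monotone game, at a slower rate (Theorem 6.1).

Table 1 compares these results with earlier ones.

## 2 Related Works

**Monotone games.** In a fixed game, one payoff per round suffices for convergence, both with strong monotonicity (Bravo et al., 2018) and without it (Tatarenko and Kamgarpour, 2020). Fiegel et al. (2026) and Maiti et al. (2026) obtain $\tilde O(T^{-1/4})$ last-iterate rates in fixed bilinear games. The obstruction in Theorem 5.1 therefore needs both time variation and the absence of strong monotonicity.

**Time-varying games.** Duvocelle et al. (2023) and Yan et al. (2023) treat strongly monotone games. For bilinear games with matrices $A_t$, Anagnostides et al. (2023) build on Zhang et al. (2022) to show that optimistic gradient descent has cumulative squared gap $O(1+V+\sum_t\|A_{t+1}-A_t\|^2)$. Feng et al. (2023) study periodic bilinear games with a common equilibrium. There optimism can diverge, while the extragradient method, which takes two gradients of each game, converges.

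**Bandit convex optimization.** For a single player, one payoff already gives sublinear dynamic regret against slowly moving comparators (Zhao et al., 2021). A second payoff improves the rate (Agarwal et al., 2010; Yang et al., 2016). In monotone games, the second payoff decides whether tracking is possible at all.

*Table 1. Per-round averages when $V=T^\varphi$. Factors depending on the dimension and action sets are omitted.*

| | Class of games | Feedback | Measure | Result |
|---|---|---|---|---|
| Duvocelle et al. | strongly monotone | 1 payoff | squared distance | $O(T^{(\varphi-1)/5})$ |
| Anagnostides et al. | bilinear zero-sum | gradient | squared gap | $O(T^{\varphi-1})$ + cost variation |
| Theorem 5.1 | two-player zero-sum, interior | 1 payoff | gap | $\Omega(1)$, even for $V=0$ |
| Theorem 5.2 | two-player zero-sum, interior or polytope | 2 payoffs | squared gap | $\tilde\Theta(T^{\varphi-1})$ |
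| Theorem 5.2 | monotone, interior or polytope | $n+1$ payoffs | squared gap | $\tilde\Theta(T^{\varphi-1})$ |
| Theorem 5.2 | monotone | $N+1$ payoffs | squared gap | $\tilde\Theta(T^{\varphi-1})$ |
| Theorem 6.1 | monotone, interior | 2 payoffs, uncoupled | squared gap | $O(T^{(\varphi-1)/9})$ |

## 3 Preliminaries

There are $n$ players. Player $i$ acts in a compact convex set $\mathcal X_i\subset\mathbb R^{d_i}$, which we take to have nonempty interior by working in its affine hull. Let $N=\sum_i d_i$ and $\mathcal X=\prod_i\mathcal X_i$. In round $t$, player $i$ has cost $c_i^t$. The sequence of games is fixed in advance and unknown to the players, and $T\ge2$.

**Assumption 3.1.** The diameter of $\mathcal X$ is at most $1$. Each $c_i^t$ is continuous, differentiable in $x_i$, and bounded by $1$ in absolute value. The operator $F_t=(\nabla_ic_i^t)_i$ is $1$-Lipschitz, satisfies $\|F_t\|\le1$, and is monotone: $\langle F_t(x)-F_t(y),x-y\rangle\ge0$.

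Other constants reduce to these by rescaling. Monotonicity makes $c_i^t$ convex in $x_i$. A game is *zero-sum* if $\sum_ic_i^t\equiv0$.

**Definition 3.1 (Equilibrium gap).** Let $\operatorname{gap}_t(x)=\max_{z\in\mathcal X}\langle F_t(x),x-z\rangle$.

The gap takes values in $[0,1]$, is $2$-Lipschitz, and vanishes exactly at Nash equilibria. It bounds the sum of the players' gains from unilateral deviations. In a two-player zero-sum game that sum is the duality gap.

Fix an equilibrium $x_t^*$ of each game and let $V=\sum_{t<T}\|x_{t+1}^*-x_t^*\|$. The equilibria are *$r$-interior* if $\mathcal X$ contains the ball $B(x_t^*,r)$ for every $t$. Monotonicity gives
$$\langle F_t(x),x-x_t^*\rangle\ge0\qquad\text{for all }x\in\mathcal X. \tag{2}$$

We write $p(f)$ for the mean of $f$ under a distribution $p$, and $s_+=\max\{s,0\}$. From here on, $c$, $C$ and the constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

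### 3.1 An Example of a Time-varying Monotone Game

**Example 3.1 (Phase game).** Player 1 picks $a\in[-1,1]$ and pays player 2, who picks $b\in[-1,1]$, the amount
$$f_{\theta,\phi}(a,b)=a^2+\cos(\phi-\theta a)-ab\sin(\phi-\theta a).$$
The parameter $\theta\in\{-\frac12,\frac12\}$ is fixed, and the phase $\phi$ changes with time. Appendix A shows that the game is convex-concave and has the equilibrium $(0,\theta)$ for every $\phi$. Playing $(0,b)$ makes (1) equal to zero for any $b$.

### 3.2 Bandit Feedback and Uncoupled Dynamics

With *$k$ payoffs per round*, the game of round $t$ is played $k$ times in succession. After each play, every player observes its own cost exactly. The case $k=1$ is the usual bandit feedback. We let $\Gamma_t$ be the largest gap among the profiles played in round $t$, so exploration is charged in full.

A *centralized* algorithm chooses all actions and sees all costs. In a *strongly uncoupled* algorithm, each player knows only its own action set and costs, uses private randomness, and stores a constant number of vectors. Our lower bounds apply to randomized centralized algorithms.

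## 4 Algorithm

The algorithm keeps a distribution over candidate equilibria and plays near its center. Whenever it observes a positive gap, it shifts weight toward the true equilibrium in expectation. The parameters are
$$K=\lceil\log_2(2T)\rceil,\quad \varepsilon=2^{-K},\quad R=\sqrt{8NK},\quad \lambda=c_0R^{-8},\quad \beta=1-\lambda/4,\quad Q=24R/\lambda,$$
$$\rho=1-\lambda,\quad \tau=\sqrt{1-\rho^2},\quad \sigma=\lambda/\tau,\quad \kappa=\frac1{4R^2},\quad \alpha=\frac1{2^{12}R^6},\quad \eta=\frac{\lambda}{32K},\quad \eta_j=\frac{2^j\eta}{2Q},$$
where $c_0>0$ is a sufficiently small absolute constant. Note that $R\ge4$, $\lambda\le\tau^2\le2\lambda$ and $\sigma\le\sqrt\lambda$.

**Derivatives from payoffs.** If $y$ and $y+\delta e$ lie in $\mathcal X$, smoothness gives
$$\Big|\frac1\delta\sum_i\big[c_i^t(y_i+\delta e_i,y_{-i})-c_i^t(y)\big]-\langle F_t(y),e\rangle\Big|\le\frac\delta2\|e\|^2. \tag{3}$$
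Up to sign, the sum is the function of Nikaidô and Isoda (1955). Thus $n+1$ plays arbitrarily close to $y$ measure $\langle F_t(y),e\rangle$ to any accuracy. In a zero-sum game the terms $c_i^t(y)$ cancel, so $n$ plays suffice. With $N+1$ plays one can measure all of $F_t(y)$, using $d_i$ independent feasible directions for player $i$.

**Gap functions.** We treat three settings. Each has a convex set $\mathcal Y$ containing all $x_t^*$ and a finite family of functions $\gamma:\mathcal Y\to[0,1]$.

| Setting | $\mathcal Y$ | Functions $\gamma(y)$ | $C_{\mathcal X}$ |
|---|---|---|---|
| (I) $r$-interior equilibria | $\{y:B(y,r)\subset\mathcal X\}$ | $r\lvert\langle F_t(y),e\rangle\rvert$, $e$ a coordinate vector | $N/r^2$ |
| (P) $\mathcal X$ a polytope with $M$ vertices | $\mathcal X$ | $\langle F_t(y),y-z\rangle_+$, $z$ a vertex | $M$ |
| (G) general | $\mathcal X$ | $\operatorname{gap}_t(y)$ | $1$ |

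For $\gamma$ uniform in the family, $\operatorname{gap}_t(y)^2\le C_{\mathcal X}\,\mathbb E\gamma(y)^2$. In (I) and (P), one use of (3) measures $\gamma(y)$.

**Tree of candidates.** For $0\le j\le K$, let $\mathcal N_j$ be a maximal subset of $\mathcal Y$ with pairwise distances greater than $2^{-j}$. The set $\mathcal N_0$ is a single point. A *path* is a sequence $\mathbf z=(z_0,\dots,z_K)$ with $z_j\in\mathcal N_j$ and $\|z_j-z_{j-1}\|\le6\cdot2^{-j}$.

The prefixes $z_{0:j}$ form a tree. Each internal node holds a distribution over its children, initially uniform. Together these define a distribution $p$ on paths. We also write $p$ for the law of the endpoint $z_K$, and we evaluate functions on $\mathcal Y$ at that endpoint.

**Focus set.** Lemma E.2 provides a set $S$ of endpoints with $p(S)\ge\frac12$. Let $q$ be the law $p$ conditioned on $S$, and let $\mu$ be its mean. The lemma also provides a matrix $A\in\mathbb R^{N\times m}$ with $m\le N$ and $\|A\|\le1$, and a map $\zeta:S\to\mathbb R^m$, such that
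$$q(\zeta)=0,\qquad q(\zeta\zeta^\top)=I,\qquad \|\zeta(z)\|\le R,\qquad \|\mu+A\zeta(z)-z\|\le R\varepsilon. \tag{4}$$
Moreover, $\mu+Av\in\mathcal Y$ whenever $\|v\|\le1/R$.

**Layers.** For $1\le j\le K$, let $I_j=[Q2^{-j},Q2^{1-j})$, and let $\Psi_j(h)$ be the length of $I_j\cap[0,h]$.

---

**Algorithm 1.** In each round $t$:

1. Compute $S,\mu,A,\zeta$ from $p$. Draw $u\sim\mathsf N(0,I_m)$. If $\|u\|>R$, play $\mu$, set $h=0$ and go to step 3. Otherwise set $y=\mu+\sigma Au$.
2. With probability $\alpha$ run the gap probe. Otherwise run the slope probe.
   - *Gap probe.* Draw $\gamma$ uniformly and measure $h=\gamma(y)^2/4$. For $z\in S$, let $w(z)$ be the density of $\mathsf N(\tau\zeta(z),\rho^2I)$ relative to $\mathsf N(0,I)$, evaluated at $u$.
   - *Slope probe.* Draw $\xi\sim\mathsf N(0,I_m)$. If $\|\xi\|>R$, play $y$ and set $h=0$. Otherwise measure $h=\langle F_t(y),A\xi\rangle_+/R$. Let $w(z)$ be the density of $\mathsf N(\kappa(\zeta(z)-\sigma u),I)$ relative to $\mathsf N(0,I)$, evaluated at $\xi$.
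3. Give each path the following loss, which is zero if $h=0$:
$$\ell(\mathbf z)=\sum_{j=1}^K\Big[\Psi_j(h)\,p(w\mathbf 1_S\mid z_{0:j})+\Psi_j(\beta h)\,p(S^c\mid z_{0:j})\Big]. \tag{5}$$
4. At every node of depth $j<K$, multiply the weight of each child $\nu$ by $e^{-\eta_j\,p(\ell\mid\nu)}$ and normalize. Then mix in the uniform distribution with weight $\varepsilon$.

---

The gap probe uses the kernel of Bubeck, Lee and Eldan (2017), in a Gaussian form also used by Lattimore and György (2023). The focus set is a form of outlier removal (Dunagan and Vempala, 2004). Step 4 is fixed share (Herbster and Warmuth, 1998), arranged in a hierarchy as in Bartal et al. (1997) and Gaillard and Gerchinovitz (2015).

**Implementation.** Since $\sigma R\le1/(2R)$, the point $y$ lies in $\mathcal Y$ and $A\xi$ is a feasible direction. We measure $h$ to accuracy $\varepsilon$, using plays within distance $\varepsilon$ of $y$, and clip it to $[0,1]$.

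The algorithm does not need to know $V$. Its running time is exponential in $N$. In a two-player zero-sum game both players observe the same numbers up to sign. Given $\mathcal X$ and a common random seed, they can each run the algorithm without exchanging messages.

## 5 Tracking the Nash Equilibrium

We state the main results and explain their ideas. The proofs are in the appendix.

### 5.1 One Payoff per Round

**Theorem 5.1.** For every $T$ and every algorithm with one payoff per round, there is a sequence of two-player zero-sum games satisfying Assumption 3.1 such that
$$\mathbb E\sum_{t=1}^T\Gamma_t\ge cT.$$
The actions are one-dimensional and the costs are real-analytic. All the games have the same unique, $\frac16$-interior equilibrium, so $V=0$. The bound also holds for the duality gap.

The proof uses Example 3.1 with independent uniform phases. A single payoff depends on $\theta$ only through $\phi-\theta a$, which is uniform for either value of $\theta$. The observations therefore contain no information about $\theta$. Two payoffs from the same game share the phase, and comparing them reveals the slope of the cost.

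### 5.2 Two or More Payoffs per Round

**Theorem 5.2.** Under Assumption 3.1, in each of the settings (I), (P) and (G), Algorithm 1 satisfies
$$\mathbb E\sum_{t=1}^T\Gamma_t^2\le C\,C_{\mathcal X}\,(N\log T)^{19}\,(1+V).$$
In (I) and (P) it uses $n+1$ payoffs per round, or $n$ if the games are zero-sum. In (G) it uses $N+1$.

Conversely, with any number of payoffs per round, every algorithm has $\mathbb E\sum_t\Gamma_t^2\ge c\min\{T,1+V\}$ on some sequence of two-player zero-sum games on a square, with $\frac16$-interior equilibria of path length at most $V$.

On the games of Theorem 5.1, a second payoff thus lowers the cumulative squared gap from linear to polylogarithmic in $T$. Setting (P) includes $M_1\times M_2$ matrix games with arbitrary equilibria, with $C_{\mathcal X}=M_1M_2$, when payoffs of mixed strategies are observed. We have not optimized the exponent $19$.

The gap need not be convex. The key fact, proved in Lemma E.1, is that $H=\gamma^2/4$ nevertheless satisfies
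$$H\big((1-\lambda)y+\lambda x_t^*\big)\le(1-\lambda)H(y)+\langle F_t(y),y-x_t^*\rangle. \tag{6}$$
So the summand of (1) bounds the failure of convexity along segments that lead to the equilibrium.

The gap probe estimates the effect on $H$ of moving toward each candidate. For an average candidate the effect is nil, while for the true equilibrium it is a decrease, up to the last term of (6). If that term is large, the slope probe separates the candidates instead. The layers in (5) let an observation of size $h$ act only at spatial resolution about $h/Q$ and finer. This makes the cost of drift linear in $V$.

### 5.3 General Convex Action Sets

Some restriction such as (I) or (P) is necessary when the number of payoffs is small.

**Theorem 5.3.** For every sufficiently large $N$, there are polytopes $\mathcal X_1,\mathcal X_2$ of total dimension $N$ with the following property. If $k\le cN$ and $T\le e^{cN}$, then every algorithm with $k$ payoffs per round has $\mathbb E\sum_t\Gamma_t\ge cT$ on some sequence of bilinear zero-sum games that satisfies Assumption 3.1 and has $V=0$.

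Together with setting (G), this shows that a bound of the form $\mathrm{poly}(N,\log T)(1+V)$ on general sets takes $\Theta(N)$ payoffs per round. In the construction, player 1's profitable deviation is hidden among exponentially many vertices and is redrawn in every round.

## 6 Application to Strongly Uncoupled Dynamics

We return to one payoff per round and ask how similar consecutive games must be. Let $T$ be even and define
$$W^2=\frac2T\sum_{j=1}^{T/2}\sup_x\|F_{2j}(x)-F_{2j-1}(x)\|^2 .$$
In this section the equilibria are $r$-interior, and the players know $T$, $r$ and an upper bound $V$ on the path length. Let $\delta=((1+V)/T)^{1/18}$ and $\mathcal Y_i=\{y:B(y,r)\subset\mathcal X_i\}$.

The following is a one-point version of the extragradient method (Korpelevich, 1976), with two step sizes as in Hsieh et al. (2020).

---

**Algorithm 2 (player $i$).** If $\delta>r/(2\sqrt{d_i})$, play arbitrarily. Otherwise start at any $z_i\in\mathcal Y_i$ and repeat:

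1. *Odd round.* Draw $s_i$ uniformly from $\{\pm1\}^{d_i}$. Play $z_i+\delta s_i$ and observe the cost $c_i$.
2. *Even round.* Draw $u_i$ with independent coordinates of density $\cos^2(\pi s/2)$ on $[-1,1]$. Play $z_i-\delta^3c_is_i+\delta^3u_i$ and observe the cost $c_i'$.
3. Set $\hat g_i=\pi\delta^{-3}c_i'\tan(\pi u_i/2)$, coordinatewise. Replace $z_i$ by the projection of $z_i-\delta^{12}\hat g_i$ onto $\mathcal Y_i$.

---

**Theorem 6.1.** Suppose Assumption 3.1 holds and the equilibria are $r$-interior. If all players run Algorithm 2, then
$$\frac1T\,\mathbb E\sum_{t=1}^T\Gamma_t^2\le C\left(W^2+\frac{N^2}{r^2}\Big(\frac{1+V}{T}\Big)^{1/9}\right).$$

Two payoffs per round amount to repeating each game twice, which gives $W=0$. Hence, for interior equilibria and $V=o(T)$, the least number of payoffs per round that permits tracking is exactly two, for any number $n\ge2$ of players.

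The term $W^2$ cannot be improved. Multiplying the costs in Theorem 5.1 by $\omega\in(0,1]$ gives $V=0$ and $W\le2\omega$, while every algorithm has average squared gap $\Omega(\omega^2)$.

## 7 Conclusion

In merely monotone games, a short equilibrium path does not permit tracking under ordinary bandit feedback. For interior equilibria a second payoff does permit it, and in two-player zero-sum games it gives the optimal dependence on the path length up to logarithms.

Several questions remain open. We do not know whether that rate can be reached efficiently, by strongly uncoupled players, or with two payoffs in general-sum games. We also give no regret guarantee against players who leave the protocol.

## A Proof of Theorem 5.1

We work with $f=f_{\theta,\phi}$ from Example 3.1. Shrinking the actions by a factor of $3$ and the costs by an absolute constant then gives Assumption 3.1 and $r=\frac16$.

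**The equilibrium.** Write $\psi=\phi-\theta a$. The function $f$ is affine in $b$, and
$$\partial_bf=-a\sin\psi,\qquad \partial_af=2a+(\theta-b)\sin\psi+\theta ab\cos\psi,$$
$$\partial_a^2f=2+(2\theta b-\theta^2)\cos\psi+\theta^2ab\sin\psi\in[\tfrac12,\tfrac72].$$
So $f$ is convex-concave and the game is monotone. Both first derivatives vanish at $(0,\theta)$, so this point is an equilibrium.

Saddle points are interchangeable and $f(\cdot,\theta)$ is strictly convex, so every equilibrium has $a=0$. It must then satisfy $\partial_af(0,b)=(\theta-b)\sin\phi=0$. The equilibrium is therefore unique when $\sin\phi\ne0$.

**The gap.** Fix $(a,b)$ and let $g=(\theta-b)\sin\phi$. Then
$$\max_{b'}f(a,b')\ge f(a,\theta)\ge f(0,\theta)=\cos\phi.$$
The point $a'=-2g/7$ is feasible, and
$$f(a',b)\le\cos\phi+ga'+\tfrac74a'^2=\cos\phi-g^2/7.$$
Hence the duality gap at $(a,b)$ is at least
$$(b-\theta)^2\sin^2\phi\,/\,7. \tag{7}$$

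**The observations.** Let $\phi_1,\dots,\phi_T$ be independent and uniform on $[0,2\pi)$. Given the past and the play $(a_t,b_t)$, the angle $\psi_t=\phi_t-\theta a_t$ is uniform modulo $2\pi$. The observed payoff is $a_t^2+\cos\psi_t-a_tb_t\sin\psi_t$. By induction, the joint law of all plays and observations does not depend on $\theta$.

Now draw $\theta$ uniformly from $\{\pm\frac12\}$. Then $b_t$, $\theta$ and $\phi_t$ are independent. By (7), the expected duality gap in round $t$ is at least $(\mathbb Eb_t^2+\frac14)/14\ge\frac1{56}$. Some realization of $\theta$ and the phases, with every $\sin\phi_t\ne0$, therefore gives an expected total of at least $T/56$. ∎

## B Proof of Theorem 5.2

Fix a round, condition on the past, and drop the index $t$. Let $\mathcal G=\{\|u\|\le R\}$. By Markov's inequality applied to $e^{\|u\|^2/4}$,
$$\Pr(\mathcal G^c)\le2^{N/2}e^{-R^2/4}\le\varepsilon^2.$$
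The same bound holds for $\xi$. On $\mathcal G$, let $v=A^\top F(y)$. With $H=\gamma^2/4$ and $\gamma$ uniform, define
$$\bar H=\mathbb E[\mathbf 1_{\mathcal G}H(y)],\qquad \bar v=\mathbb E[\mathbf 1_{\mathcal G}\|v\|].$$

Step 1 shows that $w\le2$ whenever a measurement is made. An error of $\varepsilon$ in $h$ then changes (5) by at most $3\varepsilon$. We therefore compute with the exact $h$ and absorb this error in the terms $O(Q\varepsilon)$.

**Step 1: the loss of an average path.** For $h\in[0,1]$ we have $\sum_j\Psi_j(h)=(h-Q\varepsilon)_+$. The tower property gives
$$\mathbb E\,p(\ell)\ge\beta\,\mathbb Eh+p(S)\,\mathbb E\big[h\,(q(w)-\beta)\big]-O(Q\varepsilon). \tag{8}$$

*Gap probe.* On $\mathcal G$, put $a=\tau\langle u,\zeta\rangle$ and $b=\frac{\tau^2}2(m-\|\zeta\|^2-\|u\|^2)$. Then $|a|\le\tau R^2$, $|b|\le\tau^2R^2$, and
$$\log w=-m\log\rho+\rho^{-2}\Big(a-\frac{\tau^2}2\big(\|\zeta\|^2+\|u\|^2\big)\Big)=a+b+O(\tau^3R^2).$$
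Hence $w\le2$ and
$$w=1+a+b+a^2/2+O(|a|^3+\tau^3R^4).$$
By (4), $q(a)=0$, $q(a^2)=\tau^2\|u\|^2=-2q(b)$, and $q(|a|^3)\le\tau^3R^4$. Thus
$$q(w)=1+O(\tau^3R^4)=1+O(\sqrt{c_0}\,\lambda)\ge\beta+\lambda/8.$$
Since $p(S)\ge\frac12$, (8) yields
$$\mathbb E_{\rm gap}\,p(\ell)\ge(\beta+\lambda/16)\bar H-O(Q\varepsilon). \tag{9}$$

*Slope probe.* Fix $u$ with $\|u\|\le R$ and let $\Delta=\kappa(\zeta-\sigma u)$. Then $\|\Delta\|\le1/(2R)$, so $w\le e^{1/2}$ when $\|\xi\|\le R$.

Define $\chi(b)=\mathbb E(G+b)_+$ for a standard normal $G$. We have $\chi'(0)=\frac12$, and $\chi''\ge\frac13$ on $[-\frac12,\frac12]$. On that interval,
$$\chi(b)\ge\chi(0)+b/2+b^2/6.$$

If $v=0$ then $h=0$. Otherwise let $b=\langle v,\Delta\rangle/\|v\|$. By Cauchy–Schwarz, removing the truncation of $\xi$ changes the next two expectations by $O(\varepsilon)$. Therefore
$$\mathbb E_\xi h=\frac{\|v\|}R\chi(0)+O(\varepsilon),\qquad \mathbb E_\xi[hw]=\frac{\|v\|}R\chi(b)+O(\varepsilon).$$
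By (4), $q(b)\ge-\kappa\sigma R$ and $q(b^2)\ge\kappa^2$. Since $\sigma R\le\kappa/12$, we get $q(\chi(b))\ge\chi(0)+\kappa^2/8$. Now (8) yields
$$\mathbb E_{\rm slope}\,p(\ell)\ge\big(\beta\chi(0)+\kappa^2/16\big)\,\bar v/R-O(Q\varepsilon). \tag{10}$$

**Step 2: the loss of the equilibrium path.** Let $\mathbf z^*$ be the path from Lemma E.3, so that $\|z_j^*-x^*\|\le2\cdot2^{-j}$. Fix $j$ and $s\in I_j$. Let $z\in S$ be the endpoint of any path that extends $z_{0:j}^*$. Then $\|z-x^*\|\le8\cdot2^{-j}$. By (4), the point $\tilde z=\mu+A\zeta(z)$ satisfies
$$\|\tilde z-x^*\|\le3R\,2^{-j}\le\lambda s/8. \tag{11}$$

For each probe we find a random variable $h^+\ge\beta h$, not depending on $j$, $s$ or $z$, such that
$$\mathbb E\big[w(z)\mathbf 1\{h>s\}\big]\le\Pr(h^+>s)+\varepsilon. \tag{12}$$

*Gap probe.* Let $u'=\rho u+\tau\zeta(z)$ and $y'=\mu+\sigma Au'$. By the definition of $w$, the left side of (12) equals $\Pr(\|u'\|\le R,\ H(y')>s)$.

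Suppose that this event and $\mathcal G$ both hold. Then $y,y'\in\mathcal Y$. Since $\sigma\tau=\lambda$, we have $y'=(1-\lambda)y+\lambda\tilde z$. Also
$$\langle F(y),y-\tilde z\rangle=\langle v,\sigma u-\zeta(z)\rangle\le2R\|v\|.$$
Using (6), (11) and the fact that $H$ is $1$-Lipschitz,
$$s<H(y')\le(1-\lambda)H(y)+2R\|v\|+\lambda s/4.$$
As $1-\lambda\le\beta^2$ and $\beta\ge\frac12$, this implies $s<\beta H(y)+4R\|v\|$. So (12) holds with
$$h^+=\mathbf 1_{\mathcal G}\big(\beta H(y)+4R\|v\|\big).$$

*Slope probe.* Fix $u$ with $\|u\|\le R$. The conditional value of the left side of (12) is at most $\Pr_\xi(\langle v,\xi+\Delta\rangle/R>s)$. By (2) and (11),
$$\langle v,\Delta\rangle=\kappa\langle F(y),\tilde z-y\rangle\le\kappa\|\tilde z-x^*\|\le\lambda s/4.$$
So (12) holds with $h^+=\mathbf 1_{\mathcal G}\langle v,\xi\rangle_+/(\beta R)$.

Integrating (12) over $s\in I_j$ gives
$$\mathbb E[w(z)\Psi_j(h)]\le\mathbb E\Psi_j(h^+)+\varepsilon|I_j|.$$
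We also have $\Psi_j(\beta h)\le\Psi_j(h^+)$. The $j$-th term of $\ell(\mathbf z^*)$ is a convex combination of the variables $w(z)\Psi_j(h)$ and $\Psi_j(\beta h)$, with weights fixed by the past. Summing over $j$ gives $\mathbb E\ell(\mathbf z^*)\le\mathbb Eh^++O(Q\varepsilon)$. That is,
$$\mathbb E_{\rm gap}\,\ell(\mathbf z^*)\le\beta\bar H+4R\bar v+O(Q\varepsilon),\qquad \mathbb E_{\rm slope}\,\ell(\mathbf z^*)\le\frac{\chi(0)\,\bar v}{\beta R}+O(Q\varepsilon). \tag{13}$$

**Step 3: combining the probes.** Let $D=(1-\lambda/32)\,p(\ell)-\ell(\mathbf z^*)$. By (9), (10) and (13), up to errors $O(Q\varepsilon)$,
$$\mathbb E_{\rm gap}D\ge\frac\lambda{32}\bar H-4R\bar v,\qquad \mathbb E_{\rm slope}D\ge\Big(\frac{\kappa^2}{16}-\lambda\Big)\frac{\bar v}R\ge\frac{\bar v}{512R^5}.$$
Our choice of $\alpha$ ensures $4R\alpha\le(1-\alpha)/(512R^5)$. Hence
$$\mathbb ED\ge\frac{\alpha\lambda}{32}\bar H-O(Q\varepsilon).$$

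**Step 4: summing over rounds.** The losses are nonnegative. Two paths with the same prefix $z_{0:j}$ differ only in the terms of (5) with index $j'>j$. Each such term lies in $[0,2Q2^{-j'}]$, so the two losses differ by at most $2Q2^{-j}=\eta/\eta_j$. Lemma E.3 therefore applies. Since $(1-\eta)^K\ge1-\lambda/32$, it gives
$$\sum_tD_t\le\frac{4QR^2}{\eta}(1+KV).$$
Taking expectations and using $T\varepsilon\le1$,
$$\mathbb E\sum_t\bar H_t=O\Big(\frac{QR^2(1+KV)}{\alpha\lambda\eta}\Big)=O\big(R^{33}K^2(1+V)\big).$$

On $\mathcal G$, all plays are within $\varepsilon$ of $y$. So $\mathbb E\Gamma_t^2\le4C_{\mathcal X}\,\mathbb E\bar H_t+O(\varepsilon)$. Since $R^{33}K^2=O((N\log T)^{19})$, the upper bound follows. The payoff counts follow from (3).

**Lower bound.** Use the rescaled games of Appendix A with independent uniform phases. Redraw $\theta$ independently in each of the first $\min\{T,\lfloor V\rfloor+1\}$ rounds, and then keep it fixed. The path length is at most $V$. In each of those rounds, the first play is independent of the current $(\theta,\phi)$. By (7) its expected gap is $\Omega(1)$, and by Jensen's inequality so is its expected squared gap. ∎

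## C Proof of Theorem 5.3

Let $d=N-2$ and $M=\lceil e^{d/1000}\rceil$. We bound the gap of the first play in each round. We may therefore assume $k=\lfloor c_1d\rfloor$ for a small absolute constant $c_1$.

Let $\varphi_1$ and $\varphi_2$ be the densities of $\mathsf N(0,I_k)$ and $\mathsf N(0,2I_k)$. Let $\mathcal B\subset\mathbb R^k$ be the centered ball of radius $3\sqrt d$. For small $c_1$,
$$\operatorname{vol}\mathcal B\le(18\pi e\,d/k)^{k/2}\le M^{1/8}.$$

**The vertices.** We use a soft-covering argument in the spirit of Wyner (1975). For large $d$, there are $a_1,\dots,a_M\in\mathbb R^d$ with $0.9d\le\|a_j\|^2\le1.1d$ and
$$\Big|\frac1M\sum_j\varphi_1(y-Ua_j)-\varphi_2(y)\Big|\le2M^{-1/4} \tag{14}$$
for all $y\in\mathcal B$ and all $U\in\mathbb R^{k\times d}$ with orthonormal rows.

To see this, draw the $a_j$ independently from $\mathsf N(0,I_d)$. The norm bounds fail with probability at most $2Me^{-d/800}=o(1)$. For fixed $(y,U)$, the summands are independent, lie in $[0,1]$, and have mean $\varphi_2(y)$. By Hoeffding's inequality, their average deviates by more than $M^{-1/4}$ with probability at most $2e^{-2\sqrt M}$.

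Take a union bound over a $1/M$-net of pairs $(y,U)$, which has $e^{O(d^3)}$ points. Under the norm bounds, the left side of (14) is $O(\sqrt d)$-Lipschitz in $(y,U)$. This extends the estimate to all pairs.

**The games.** Let $\mathcal X_1\subset\mathbb R\times\mathbb R^d$ be the convex hull of $0$ and the points $(1,a_j/\sqrt d)$. It is almost surely full-dimensional. Let $\mathcal X_2=[0,1]$, viewed as the simplex on two actions. Player 1 pays
$$f((s,a),b)=\frac s{10}-\frac{\langle a,(1-b)X_0+bX_1\rangle}{\sqrt d}.$$

In world $\theta\in\{0,1\}$, each round independently draws $G,G'\sim\mathsf N(0,I_d)$ and a uniform index $J$. It then sets
$$X_\theta=\sqrt2\,G,\qquad X_{1-\theta}=a_J+G'.$$

Call a round *good* if $\|G\|,\|G'\|\le2\sqrt d$ and, for all $j$, both $|\langle a_j,\sqrt2G\rangle|$ and $|\langle a_j,G'\rangle|$ are at most $d/10$. A round is bad with probability at most $4Me^{-d/440}+2e^{-d/2}=e^{-\Omega(d)}$. In bad rounds we replace $f$ by $0$. After rescaling by absolute constants, Assumption 3.1 holds.

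In every round, $f(\cdot,\theta)\ge0$ on $\mathcal X_1$ and $f(0,\cdot)=0$. So $(0,\theta)$ is always an equilibrium, and $V=0$. In a good round, the duality gap of any profile in which player 2 plays $b$ is at least
$$-f\big((1,a_J/\sqrt d),b\big)\ge0.9\,|b-\theta|-0.2. \tag{15}$$

**The observations.** First ignore the replacement in bad rounds. After each play, reveal both $\langle a,X_0\rangle$ and $\langle a,X_1\rangle$, which determine the payoff. By Gram–Schmidt, we may assume that the $k$ adaptively chosen directions in a round are orthonormal.

Compare world $\theta$ with a reference world in which $X_0$ and $X_1$ are independent $\mathsf N(0,2I_d)$ vectors. Condition on the past, the algorithm's randomness and $X_\theta$. Let $y\in\mathbb R^k$ collect the answers about $X_{1-\theta}$, and let $U(y)$ be the resulting matrix of directions.

In world $\theta$, the density of $y$ is $\frac1M\sum_j\varphi_1(y-U(y)a_j)$. In the reference world it is $\varphi_2(y)$. By (14), the total variation distance is at most
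$$2M^{-1/4}\operatorname{vol}\mathcal B+\int_{\mathcal B^c}\varphi_2=e^{-\Omega(d)}.$$

Sum these distances and the probabilities of bad rounds over $T\le e^{cN}$ rounds. For small $c$, the total is at most $0.01$. Let $b_t$ be player 2's first action in round $t$. In each world, its law is within $0.01$ of its law in the reference world. Hence
$$\mathbb E_0b_t+\mathbb E_1(1-b_t)\ge0.98.$$
By (15), the expected gap in round $t$, averaged over $\theta$, is at least $0.9\cdot0.49-0.2-0.01>0.2$ before rescaling. Fixing a suitable $\theta$ and realization of the games completes the proof. ∎

## D Proof of Theorem 6.1

If $\delta>r/(2\sqrt{d_i})$ for some $i$, the claimed bound is trivial. Otherwise all plays are feasible.

Consider the $j$-th pair of rounds and condition on the past. Write $F=F_{2j-1}$, $F'=F_{2j}$ and $\omega_j=\sup_x\|F'(x)-F(x)\|$. Let $x$ be the profile played in the even round, and let $a=(c_is_i)_i$.

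Averaging over one sign at a time shows that each coordinate of $\mathbb Ea/\delta$ is an average of the same coordinate of $F$, over points within $\delta\sqrt N$ of $z$. Hence
$$\|\mathbb Ea/\delta-F'(z)\|\le N\delta+\omega_j.$$

The density $\cos^2(\pi s/2)$ vanishes at $\pm1$ and has logarithmic derivative $-\pi\tan(\pi s/2)$. Integration by parts gives $\mathbb E\hat g=\mathbb EF'(x)$, and direct integration gives $\mathbb E\|\hat g\|^2\le\pi^2N\delta^{-6}$.

We also have $\mathbb E(z-x)=\delta^3\,\mathbb Ea$ and $\|z-x\|^2\le4N\delta^6$. By (2) and smoothness,
$$\begin{aligned}
\mathbb E\langle\hat g,z-x_{2j}^*\rangle&\ge\mathbb E\langle F'(x),z-x\rangle\\
&\ge\delta^4\langle F'(z),\mathbb Ea/\delta\rangle-4N\delta^6\\
&\ge\frac{\delta^4}2\Big(\|F'(z)\|^2-(N\delta+\omega_j)^2\Big)-4N\delta^6 .
\end{aligned}$$

Next we use the argument of Zinkevich (2003). Projection is nonexpansive, so
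$$2\delta^{12}\langle\hat g^j,z^j-x_{2j}^*\rangle\le\|z^j-x_{2j}^*\|^2-\|z^{j+1}-x_{2j}^*\|^2+\delta^{24}\|\hat g^j\|^2.$$
Moving the comparator changes a squared distance by at most twice the length of the move. Since $1+V=T\delta^{18}$,
$$\sum_j\mathbb E\langle\hat g^j,z^j-x_{2j}^*\rangle\le\frac{1+2V}{2\delta^{12}}+\frac{\pi^2NT\delta^6}4=O(NT\delta^6).$$

Combining the two estimates gives
$$\frac2T\sum_j\mathbb E\|F_{2j}(z^j)\|^2\le2W^2+O(N^2\delta^2).$$
In both rounds of pair $j$, the gap is at most $\|F_{2j}(z^j)\|+\omega_j+2\sqrt N\delta$. Since $r\le1$, the theorem follows. ∎

## E Auxiliary Lemmas

The first lemma adapts the transportation argument for enlargements of monotone operators (Burachik et al., 1999; Monteiro and Svaiter, 2010).

**Lemma E.1.** For every function $\gamma$ of Section 4, $H=\gamma^2/4$ is $1$-Lipschitz and satisfies (6) for all $y\in\mathcal Y$.

*Proof.* Each $\gamma$ is $2$-Lipschitz with values in $[0,1]$, which gives the first claim.

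Let $y_\lambda=(1-\lambda)y+\lambda x^*$ and $E=\langle F(y),y-x^*\rangle\in[0,1]$. Fix $z\in\mathcal X$ and $s\in(0,1]$, and put $x=y_\lambda+s(z-y_\lambda)\in\mathcal X$. By monotonicity and (2),
$$\begin{aligned}
s\langle F(x),y_\lambda-z\rangle&=(1-\lambda)\langle F(x),y-x\rangle+\lambda\langle F(x),x^*-x\rangle\\
&\le(1-\lambda)\langle F(y),y-x\rangle\\
&\le\lambda E+s(1-\lambda)\langle F(y),y_\lambda-z\rangle.
\end{aligned}$$
Divide by $s$ and use $\|F(x)-F(y_\lambda)\|\le s$. Take $s=\sqrt{\lambda E}$, or let $s\to0$ if $E=0$. This gives
$$\langle F(y_\lambda),y_\lambda-z\rangle\le(1-\lambda)\langle F(y),y_\lambda-z\rangle+2\sqrt{\lambda E}.$$

In setting (I), apply this with $z=y_\lambda\pm re$. In settings (P) and (G), use $\langle F(y),y_\lambda-z\rangle=\langle F(y),y-z\rangle-\lambda E$. In every case,
$$\gamma(y_\lambda)\le(1-\lambda)\gamma(y)+\lambda\cdot2\sqrt{E/\lambda}.$$
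Convexity of the square gives $\gamma(y_\lambda)^2\le(1-\lambda)\gamma(y)^2+4E$. ∎

**Lemma E.2.** For every finitely supported distribution $p$ on $\mathcal Y$, there exist $S$, $A$ and $\zeta$ with the properties stated in Section 4.

*Proof.* For a nonempty subset $S$ of the support, with conditional mean $\mu_S$, let
$$\Lambda_S=\varepsilon^2I+\sum_{z\in S}p(z)(z-\mu_S)(z-\mu_S)^\top.$$
Choose $S$ to maximize $p(S)-2R^{-2}\log\det\Lambda_S$. All these matrices lie between $\varepsilon^2I$ and $2I$. Comparing with the full support gives
$$1-p(S)\le2R^{-2}N\log(2/\varepsilon^2)\le\tfrac12.$$

Write $\mu=\mu_S$. If $z\in S$ and $|S|\ge2$, then $\Lambda_{S\setminus\{z\}}\preceq\Lambda_S-p(z)(z-\mu)(z-\mu)^\top$. Removing $z$ thus lowers the log-determinant by at least $p(z)(z-\mu)^\top\Lambda_S^{-1}(z-\mu)$. By optimality,
$$(z-\mu)^\top\Lambda_S^{-1}(z-\mu)\le R^2/2. \tag{16}$$
This is trivial if $|S|=1$.

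Let $\Sigma$ be the covariance of $q$, so that $\Lambda_S\preceq\varepsilon^2I+\Sigma$. Take an orthonormal eigenbasis of $\Sigma$. Let $A$ have a column $\sqrt s\,e$ for each basis vector $e$ whose eigenvalue $s$ is at least $\varepsilon^2$. Let $\zeta(z)=A^+(z-\mu)$, where $A^+$ is the pseudoinverse.

The first two identities in (4) hold by construction. The two bounds follow from (16), restricted to the retained and the discarded eigenvectors respectively. Finally, if $\|v\|\le1/R$, then
$$\mu+Av=\sum_{z\in S}q(z)\big(1+\langle v,\zeta(z)\rangle\big)\,z$$
is a convex combination of points of $S$. ∎

**Lemma E.3.** There are paths $\mathbf z_t^*$, determined by the equilibria alone, with $\|z_{t,j}^*-x_t^*\|\le2\cdot2^{-j}$ and the following property. Suppose that every $\ell_t$ is nonnegative and varies by at most $\eta/\eta_j$ among paths with a common prefix $z_{0:j}$. Then step 4 of Algorithm 1 ensures
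$$(1-\eta)^K\sum_tp_t(\ell_t)\le\sum_t\ell_t(\mathbf z_t^*)+\frac{4QR^2}\eta(1+KV).$$

*Proof.* Let $V_t=\sum_{s<t}\|x_{s+1}^*-x_s^*\|$. The value of $\lfloor2^jV_t\rfloor$ divides time into at most $1+2^jV$ intervals, which we call level-$j$ intervals. These partitions are nested.

Let $z_{t,j}^*$ be a point of $\mathcal N_j$ nearest to the equilibrium at the start of the current level-$j$ interval. Then $\|z_{t,j}^*-x_t^*\|\le2\cdot2^{-j}$. By the triangle inequality, $\mathbf z_t^*$ is a path. Its prefix of depth $j$ is constant on each level-$j$ interval.

Let $L_{t,j}=p_t(\ell_t\mid z_{t,0:j}^*)$. Fix a level-$(j+1)$ interval. On it, $\mathbf z_t^*$ passes through a fixed node of depth $j$ and a fixed child of that node. Let $P_t$ be the weight of that child.

The losses of the node's children lie in an interval $[a,a+\eta/\eta_j]$ with $a\ge0$. Since $e^{-x}\le1-(1-\eta)x$ on $[0,\eta]$, the logarithm of the normalizing constant is at most
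$$-\eta_ja-(1-\eta)\eta_j(L_{t,j}-a)\le-(1-\eta)\eta_jL_{t,j}.$$
Therefore
$$\log P_{t+1}-\log P_t\ge\log(1-\varepsilon)+\eta_j\big((1-\eta)L_{t,j}-L_{t,j+1}\big).$$

By a volume argument, a node has at most $2^{N(K+2)}$ children. Hence $P_t\ge\varepsilon2^{-N(K+2)}$. Also $-T\log(1-\varepsilon)\le1$. Summing over the interval gives
$$\sum_t\big((1-\eta)L_{t,j}-L_{t,j+1}\big)\le\frac{(N(K+2)+K)\log2+1}{\eta_j}\le\frac{R^2}{\eta_j}.$$

Summing over all level-$(j+1)$ intervals,
$$(1-\eta)\sum_{t=1}^TL_{t,j}\le\sum_{t=1}^TL_{t,j+1}+\frac{2QR^2}\eta\,(2^{-j}+2V).$$
Chain these inequalities from $j=0$ to $K-1$, and use $L_{t,0}=p_t(\ell_t)$ and $L_{t,K}=\ell_t(\mathbf z_t^*)$. ∎
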